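\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Pen}{\operatorname{Pen}}

\begin{document}
\title{\bf The price of many classes in nonparametric classification by sparse deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study classification into $K\le n$ classes from $n$ observations on a cube of fixed dimension $d$. The design density is bounded, and each logit has a bounded Besov $B^s_{p,q}$ seminorm but unrestricted magnitude. For all $s\ne d/p$ we find the minimax misclassification excess risk jointly in $n$ and $K$, up to log-factors. For $s<d/p$ it is $\min\{1,K^{d/(p(2s+d))}n^{-s/(2s+d)}\}$. For H\"older logits with non-integer $s>1$ it is $n^{-s/(2s+d)}+(K/n)^{s/(2s+d-1)}$. The factor $\sqrt K$, conjectured by Abramovich (2023) to be optimal, is thus too large by a power of $K$ whenever $s/d>1/p-1/2$, although no smaller power serves this entire range. For $s<2$ we also find how the risk depends on a bound $M\ge1+\ln K$ on the logits. All the rates are attained adaptively by one sparse deep network classifier, defined by a combinatorial minimization.
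\end{abstract}

\section{Introduction}
Deep neural networks (DNNs) are routinely used to distinguish between thousands of classes. Their nonparametric theory describes the dependence of the risk on the sample size for many function classes (e.g., Suzuki, 2019; Schmidt-Hieber, 2020), but says much less about its dependence on the number of classes. In this paper we determine that dependence for Besov logits.

Let $X\in\cX=[0,1)^d$ have a distribution $\mP_X$, and let the label $Y\in\{1,\ldots,K\}$ follow the model
\begin{equation}\label{eq:model}
\pi_k(x)=\mP(Y=k\mid X=x)=\frac{e^{g_k(x)}}{\sum_{k'=1}^Ke^{g_{k'}(x)}},\qquad g_K\equiv0.
\end{equation}
A classifier $\eta$ has the risk $R(\eta)=\mP(Y\ne\eta(X))$, which is minimized by $\eta^*=\arg\max_kg_k$. For $\widehat\eta$ built from $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, the misclassification excess risk is $\cE(\widehat\eta,\eta^*)=\mE R(\widehat\eta)-R(\eta^*)$. For $K=2$ and smoothness $s$, its minimax order is $n^{-s/(2s+d)}$, whatever the Besov indices $p$ and $q$ (Yang, 1999).

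Abramovich (2023) considered an $l_1$-regularized DNN classifier in the model (\ref{eq:model}). For bounded logits from $B^s_{p,q}$ with $s/d>(1/p-1/2)_+$, and under a restricted eigenvalue condition, his bound is
\begin{equation}\label{eq:old}
\sqrt K\;n^{-\frac{s}{2s+d}},
\end{equation}
up to log-factors and the restricted eigenvalue. The factor $\sqrt K$ is unavoidable for linear classifiers (Daniely {\em et al.}, 2012; Abramovich {\em et al.}, 2021), and he conjectured that it is also the best possible for DNN classifiers. We treat this as a question about the minimax risk over these function classes.

If $|g_k|\le M$ for all $k$, then $\pi_k\le e^{2M}/K$, and the excess risk of {\em every} classifier is at most $e^{2M}/K$. For fixed $M$ and very large $K$ the bound (\ref{eq:old}) is therefore loose for a trivial reason: no label can be predicted. The substantial case is the one where a class can dominate the others, so we consider $1+\ln K\le M\le\infty$.

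We show that many classes increase the risk through two mechanisms. First, a class that is likely on only a $1/K$ fraction of $\cX$ can concentrate all its roughness there. This multiplies the binary rate by $K^{d/(p(2s+d))}$, so the index $p$ enters the rate. Second, steep logits can confine the classes to thin slabs, each carrying its own $(d-1)$-dimensional problem. For $s>d/p$, $s\ge1$ and $M\ge K^2$, the minimax risk is, up to log-factors,
\begin{equation}\label{eq:main}
\left(\frac{K^{d/(sp)}}{n}\right)^{\frac{s}{2s+d}}+\left(\frac Kn\right)^{\frac{s'}{2s'+d-1}},\qquad s'=s-\frac1p .
\end{equation}
For $s<d/p$ only the first term appears, truncated at one. The main work is to prove that no other arrangement of the classes is harder. It rests on a geometric bound for softmax partitions and on an oracle inequality that charges each local parameter by the probability of its class.

Earlier nonparametric results mostly impose smoothness on the probabilities $\pi_k$. Bos and Schmidt-Hieber (2022) bounded a truncated Kullback--Leibler risk of DNNs with a polynomial factor in $K$, and Yara and Terada (2024) proved near-minimaxity of DNN estimators of the $\pi_k$'s for fixed $K$. For H\"older probabilities with exponent at most one and a design density bounded from below, Puchkin and Spokoiny (2020) gave a nearest neighbor bound that depends on $K$ only through $\ln K$. Our result for $p=\infty$, $s<1$ agrees with theirs. To our knowledge, neither of the two dependences on $K$ in (\ref{eq:main}) has appeared before, apart from the parametric term $\sqrt{K/n}$ for $d=1$.

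Section \ref{sec:learning} defines the classifier. Section \ref{sec:bounds} gives the oracle inequality and the geometric bound, and Section \ref{sec:minimax} gives the minimax rates. The remaining cases are listed in Section \ref{sec:remarks}. The proofs are in the Appendix.

\section{Multilevel regularized DNN learning}\label{sec:learning}
We first fix the notation. A number $h=2^{-i}$, $i=0,1,\ldots$, is called dyadic, and $\cD_h$ is the partition of $\cX$ into $h^{-d}$ half-open (dyadic) cubes of side $h$. Ties in $\arg\max$ always go to the smallest label.

For $s>0$ and $1\le p,q\le\infty$, the Besov seminorm is
$$
|f|_{B^s_{p,q}}=\big\|t^{-s}\omega_{\lfloor s\rfloor+1}(f,t)_p\big\|_{L_q((0,\infty),dt/t)},
$$
where $\omega_r(f,t)_p$ is the $r$-th order $L_p$-modulus of smoothness on $\cX$. It vanishes on polynomials of degree at most $\lfloor s\rfloor$. For $p=q=\infty$ and non-integer $s$ it is equivalent to the H\"older seminorm. For $s>d/p$ we work with continuous versions of the functions. Define
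$$
\cG(K,M)=\left\{g=(g_1,\ldots,g_K):\ g_K\equiv0,\ \ |g_k|_{B^s_{p,q}}\le1,\ \ \|g_k\|_\infty\le M\ \text{ for all }k\right\},
$$
where $M=\infty$ means no restriction on the magnitude. It is natural to control smoothness and magnitude separately. For example, $K$ Gaussian classes with centers in $\cX$ and covariance $M^{-1}I_d$ have affine logits of size $O(M)$. One can thus think of $M^{-1/2}$ as the width of a class.

\begin{assumption}\label{as:px}
$\mP_X$ has a density bounded by a constant $F\ge1$, and $2\le K\le n$.
\end{assumption}

Consider networks $g_\Theta:\cX\to\mathbb R^K$ with the activation $\sigma(z)=z_+$ and $L=\lceil\ln n\rceil$ hidden layers of arbitrary widths. Biases are counted among the weights $\Theta$. Let $\cH_l$ be the set of classifiers $\arg\max_kg_{\Theta k}$ with $\|\Theta\|_0\le2^l$.

A {\em chain} is a sequence $(\eta_0,\ldots,\eta_J)$ with $\eta_l\in\cH_l$ and $2^J\le n$. We set $\eta_{-1}\equiv1$. Write $\ell_\eta(x,y)=I\{\eta(x)\ne y\}$, let $\mP_n$ be the empirical measure, and define
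$$
\Pen(\eta_0,\ldots,\eta_J)=C_0\sum_{l=0}^J\left(\sqrt{w_l\,\mP_n|\ell_{\eta_l}-\ell_{\eta_{l-1}}|}+w_l\right),\qquad w_l=\frac{2^l\ln^2n}{n},
$$
where $C_0$ is a sufficiently large constant depending only on $d$. Our classifier $\widehat\eta$ is the last element of a chain that minimizes
\begin{equation}\label{eq:est}
\mP_n\ell_{\eta_J}+\Pen(\eta_0,\ldots,\eta_J)
\end{equation}
over all $J$ and all chains. The minimum exists since the criterion takes finitely many values. Thus $\widehat\eta$ is a DNN classifier of depth $\lceil\ln n\rceil$ with at most $n$ nonzero weights, and its definition does not involve $s,p,q,M$ or $F$.

The penalty is small for a large network if most of its weights affect the loss on only a few observations. It is a data-dependent form of chaining, in the spirit of Audibert and Bousquet (2007), and is related to the spatially adaptive tree penalties of Scott and Nowak (2006).

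\section{Multiclass classification}\label{sec:bounds}
\subsection{Misclassification excess risk bound}
The first theorem holds for arbitrary measurable logits.

\begin{theorem}\label{th:oracle}
Consider the model (\ref{eq:model}) under Assumption \ref{as:px}. For each $k$, let $\cQ_k$ be a finite partition of $\cX$ into dyadic cubes, and let $\widetilde g_k$ be a polynomial of degree at most $m$ on each of them. Put
$$
D=\sum_{k=1}^K\sum_{Q\in\cQ_k}\sup_{x\in Q}\pi_k(x),\qquad\delta=\mE\max_k|g_k(X)-\widetilde g_k(X)| .
$$
Then, for some $C=C(d,m,F)$,
$$
\cE(\widehat\eta,\eta^*)\le C\left(\sqrt{\frac{D+\ln n}{n}}\,\ln^2n+\delta\right).
$$
\end{theorem}

The usual parameter count would have $\sum_k|\cQ_k|$ in place of $D$. Here a cube is cheap for a class that is unlikely throughout that cube.

\subsection{Effective number of classes}
To apply Theorem \ref{th:oracle} we need to control
$$
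\Sigma(h)=\sum_{Q\in\cD_h}\sum_{k=1}^K\sup_{x\in Q}\pi_k(x).
$$
The inner sum is the Shtarkov (1987) sum of the distributions $\pi(x)$, $x\in Q$, and measures the effective number of classes in $Q$. Evidently $h^{-d}\le\Sigma(h)\le Kh^{-d}$. Define
$$
K_0=1,\qquad K_j=\min(K,M^{j/2}),\quad j=1,\ldots,d .
$$

\begin{theorem}\label{th:geometry}
Let $s>d/p$, $1\le M\le\infty$ and $g\in\cG(K,M)$. There are constants $C$ and $\kappa$, depending only on $d,s,p,q$, such that for every dyadic $h$:
\begin{enumerate}
\item[(i)] $\Sigma(h)\le C\left(h^{-d}+Kh^{-(d-1)}\ln^\kappa(2/h)\right)$;
\item[(ii)] if $s<2$, then $\Sigma(h)\le C\sum_{j=0}^dK_jh^{-(d-j)}$;
\item[(iii)] $\Sigma(h)\le CM^dh^{-d}$, and if $s<1$, then $\Sigma(h)\le Ch^{-d}$.
\end{enumerate}
\end{theorem}

By (i), however large the logits are, each class adds on average about as much as one hypersurface.

\section{Adaptive minimaxity}\label{sec:minimax}
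For $s>d/p$ and $j=0,\ldots,d$ define
\begin{equation}\label{eq:psij}
\tau_j=\frac{d-j}{s-j/p},\qquad\psi_j=\left(\frac{K_j^{1-\tau_j/p}K_d^{\tau_j/p}}{n}\right)^{\frac1{2+\tau_j}} .
\end{equation}
Note that $p>\tau_0=d/s>\tau_1>\ldots>\tau_d=0$. Table \ref{tab:rates} defines the rate $\psi$ in four cases. For $M=\infty$ they cover all $s\ne d/p$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{llll}
\hline
&Smoothness&Magnitude&Rate $\psi$\\
\hline
(a)&$s<d/p$&any&$\min\big\{1,(K^{d/(sp)}/n)^{\frac s{2s+d}}\big\}$\\
(b)&$s>d/p$, $s\ge1$&$M\ge K^2$&$(K^{d/(sp)}/n)^{\frac s{2s+d}}+(K/n)^{\frac{s'}{2s'+d-1}}$\\
(c)&$s>d/p$, $1\le s<2$&any&$\max_{0\le j\le d}\psi_j$\\
(d)&$d/p<s<1$&any&$n^{-\frac s{2s+d}}$\\
&or $s>d/p$&$M\le(1+\ln n)^b$&\\
\hline
\end{tabular}
\caption{Minimax misclassification excess risks up to log-factors. Throughout, $1+\ln K\le M\le\infty$, $s'=s-1/p$, and $b\ge1$ is fixed.}
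\label{tab:rates}
\end{table}

\begin{theorem}\label{th:minimax}
Consider the model (\ref{eq:model}) under Assumption \ref{as:px}, and let $1+\ln K\le M\le\infty$. In each case of Table \ref{tab:rates}, the classifier defined by (\ref{eq:est}) satisfies
\begin{equation}\label{eq:upper}
\sup_{g\in\cG(K,M)}\cE(\widehat\eta,\eta^*)\le C\,\psi\,\ln^\kappa n .
\end{equation}
If $\mP_X$ is uniform, then
\begin{equation}\label{eq:lower}
\inf_{\widetilde\eta}\sup_{g\in\cG(K,M)}\cE(\widetilde\eta,\eta^*)\ge c\,\psi,
\end{equation}
where the infimum is over all classifiers based on the data. The positive constants $c,C,\kappa$ depend only on $d,s,p,q,F$ and $b$. In cases (a) and (c) one can take $\kappa=5/2$.
\end{theorem}

\subsection{H\"older logits}
Let $p=q=\infty$ and let $s>1$ be non-integer. For $M\ge K^2$ the rate is
$$
n^{-\frac s{2s+d}}+\left(\frac Kn\right)^{\frac s{2s+d-1}} .
$$
Up to $K=n^{1/(2s+d)}$, the inverse of the usual bandwidth, the classes cost at most a log-factor. Beyond this point the least favorable model has of order $K$ parallel slabs, each thinner than the bandwidth and shared by two competing classes. Each slab is a $(d-1)$-dimensional binary problem with about $n/K$ observations.

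A bound on $M$ limits how thin the slabs can be, and additional classes then have to be thin in more directions. The term $\psi_j$ corresponds to regions that are thin in $j$ directions. For instance, for $d=2$ and $1<s<2$, case (c) gives
$$
n^{-\frac s{2s+2}}+\left(\frac{\min(K,\sqrt M)}n\right)^{\frac s{2s+1}}+\left(\frac{\min(K,M)}n\right)^{\frac12}.
$$

\subsection{Besov logits and the factor $\sqrt K$}
For $p<\infty$ the slab term involves $s-1/p$, the smoothness of the trace of a Besov function on a hyperplane. For $s<d/p$ steep polynomial parts are not needed, since a logit can rise by $\ln K$ on a small set at little cost in the seminorm.

Both terms in (\ref{eq:main}) are at most $(K/n)^{s/(2s+d)}$ when $s>d/p$, and the classes $\cG(K,M)$ increase with $M$. Theorem \ref{th:minimax} therefore has the following consequence.

\begin{corollary}\label{cor:sqrtK}
Let $s/d>(1/p-1/2)_+$ and $s\ne d/p$. Under Assumption \ref{as:px}, for every $M$,
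$$
\sup_{g\in\cG(K,M)}\cE(\widehat\eta,\eta^*)\le CK^\alpha n^{-\frac s{2s+d}}\ln^\kappa n,\qquad\alpha=\frac{\max(s,d/p)}{2s+d}<\frac12 .
$$
If $s<d/p$ and $M\ge1+\ln K$, no classifier satisfies such a bound for all $2\le K\le n$ with a smaller $\alpha$.
\end{corollary}

Hence (\ref{eq:old}) can be improved by a power of $K$ in each of these classes. On the other hand, for $p<2$ we have $\alpha\to1/2$ as $s/d\downarrow1/p-1/2$, so the exponent $1/2$ cannot be lowered for the whole range at once. For $s/d<1/p-1/2$ the exponent of $K$ in case (a) exceeds $1/2$.

\subsection{Classification versus estimation of probabilities}
The bound (\ref{eq:old}) is derived by bounding the misclassification excess risk by the square root of the logistic excess risk. For continuous logits this route cannot yield Theorem \ref{th:minimax}.

\begin{proposition}\label{prop:kl}
Let $\mP_X$ be uniform, $2\le K\le n$ and $M\ge1$. For some $c=c(d,s,p,q)>0$, every estimator $\widetilde\pi$ of the vector of class probabilities satisfies
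$$
\sup_{g\in\cG(K,M)}\mE\int_\cX KL(\pi(x),\widetilde\pi(x))\,dx\ge c\left(\frac Kn\right)^{\frac{2s}{2s+d}} .
$$
\end{proposition}

For $s>d/p$ and $K=\lceil n^\theta\rceil$ with $0<\theta<1$, the square root of this bound exceeds $\psi$ by a power of $n$. With many classes, classification is thus strictly easier than estimation of the probabilities, even without a low-noise condition. For $K=2$ the two rates match (Yang, 1999).

\section{Concluding remarks and further challenges}\label{sec:remarks}
\subsection{Computation}
The criterion (\ref{eq:est}) involves the $0/1$-loss and a search over sparse architectures. Our results show what sparse DNN classifiers can achieve statistically. We make no claim about the $l_1$-regularized classifier itself, and we do not give an efficient algorithm.

\subsection{Remaining cases}
Theorem \ref{th:minimax} does not cover the boundary $s=d/p$ or the range $M<1+\ln K$. For $s\ge2$, $s>d/p$, it leaves out values of $M$ between polylogarithmic and $K^2$. Our proof gives the lower bound $c\max_j\psi_j$ there as well, but the matching upper bound uses convexity of the class regions, which fails for quadratic logits. We have not optimized the log-factors or considered low-noise conditions.

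\section*{Appendix}
The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $n,K,M$ or $g$. We use three known facts.

\begin{itemize}
\item[(F1)] If $P\ne0$ is a polynomial of degree at most $m$, where $m\ge1$, and $\|P\|$ is the Euclidean norm of its coefficients, then $\vol\{x\in\cX:|P(x)|\le t\|P\|\}\le Ct^{1/m}$ (Brudnyi and Ganzburg, 1973).
\item[(F2)] The zero set of a nonzero polynomial of bounded degree meets at most $Ch^{-(d-1)}$ cubes of $\cD_h$. Indeed, the $\sqrt d\,h$-neighborhood of its part in $\cX$ has volume at most $Ch$ (Wongkew, 1993).
\item[(F3)] Let $g\in\cG(K,M)$. Let $P_{k,Q}$ be a best $L_p(Q)$-approximation of $g_k$ by polynomials of degree at most $\lfloor s\rfloor$, and put $e_k(Q)=\vol(Q)^{-1/p}\|g_k-P_{k,Q}\|_{L_p(Q)}$. Whitney's inequality, summed over the cubes (e.g., DeVore and Sharpley, 1993), gives
\begin{equation}\label{eq:whitney}
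\big\|(e_k(Q))_{Q\in\cD_h}\big\|_{l_p}\le Ch^{s-d/p}.
\end{equation}
By the equivalence of norms on polynomials, for a dyadic child $Q'$ of $Q$,
\begin{equation}\label{eq:child}
\|P_{k,Q'}-P_{k,Q}\|_{L_\infty(Q')}\le Ce_k(Q).
\end{equation}
\end{itemize}

\subsection*{Proof of Theorem \ref{th:oracle}}
Put $\beta=\delta+\sqrt{(D+\ln n)/n}\,\ln^2n$. We may assume that $n$ is large and $\beta<1$.

\medskip\noindent{\em Step 1. Counting.} We claim that for $S=2^l\le n$, the family $\cH_l$ produces at most $\exp(CS\ln^2n)$ label vectors on any $2n$ points. The argument is that of Bartlett {\em et al.} (2019).

A hidden unit whose incoming weights and bias all vanish can be deleted or added freely, so we may take all hidden widths equal to $n$. There are then at most $(CLn^2)^S$ choices for the positions of $S$ free weights. Fix one, and partition $\mathbb R^S$ layer by layer according to the signs of the pre-activations at the $2n$ points. On each current cell, the pre-activations of the next layer are polynomials in the weights of degree at most $L+1$. At the last stage the same is true of the pairwise differences of the outputs. Each stage involves at most $2n^3$ polynomials, which have at most $(CLn^3)^S$ sign vectors (Warren, 1968). The final signs determine the labels. Multiplying over the $L+1$ stages proves the claim.

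\medskip\noindent{\em Step 2. Deviations.} Consider the sets $A=\{(x,y):\eta(x)=y\ne\eta'(x)\}$ with $\eta,\eta'\in\cH_l$. By Step 1 and the Vapnik--Chervonenkis relative deviation inequalities (Boucheron {\em et al.}, 2005, Theorem 5.1), with probability at least $1-C/n$,
$$
|\mP_nA-\mP A|\le C\sqrt{w_l\max(\mP_nA,\mP A)}
$$
for all $l\le\log_2n$ and all such $A$. This implies $\max(\mP_nA,\mP A)\le2\min(\mP_nA,\mP A)+Cw_l$. The function $f=\ell_\eta-\ell_{\eta'}$ is the difference of the indicators of two disjoint sets of this form. Hence, on the same event and for $C_0=C_0(d)$ large enough,
$$
|(\mP_n-\mP)f|\le C_0\left(\sqrt{w_l\,\mP_n|f|}+w_l\right),\qquad\mP_n|f|\le2\,\mP|f|+Cw_l .
$$
Summing along any chain gives $|(\mP_n-\mP)(\ell_{\eta_J}-\ell_{\eta_{-1}})|\le\Pen(\eta_0,\ldots,\eta_J)$. Since $\eta_{-1}$ is common to all chains, the definition of $\widehat\eta$ yields, for every chain,
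\begin{equation}\label{eq:chain}
R(\widehat\eta)\le R(\eta_J)+2\Pen(\eta_0,\ldots,\eta_J)\le R(\eta_J)+C\sum_{l=0}^J\left(\sqrt{v_lw_l}+w_l\right),
\end{equation}
where $v_l=\mP|\ell_{\eta_l}-\ell_{\eta_{l-1}}|$.

\medskip\noindent{\em Step 3. Networks.} Call a pair $(k,Q)$ with $Q\in\cQ_k$ an {\em atom}. For a set $\mathcal A$ of atoms, let $\xi_{\mathcal A}(x)$ maximize $\widetilde g_k(x)$ over the labels $k$ that have an atom $(k,Q)\in\mathcal A$ with $x\in Q$. If there is no such label, let $\xi_{\mathcal A}(x)=1$. We claim that for $|\mathcal A|\le n$, some network classifier with $L$ hidden layers and at most $C_1(|\mathcal A|+\ln n)$ nonzero weights agrees with $\xi_{\mathcal A}$ outside a set of $\mP_X$-measure $C/n$. Here $C_1=C_1(d,m)\ge1$.

Let $m\ge1$. For all positive integers $N$ and $r$, a monomial of degree at most $m$ can be approximated on $\cX$ within $9m(N+1)^{-7mr}$ by a ReLU network of width $9(N+1)+m-1$ and depth $7m^2r$ (Lu {\em et al.}, 2021, Proposition 4.1). Take $r=\lfloor(L-2)/(7m^2)\rfloor$ and a large constant $N$. Then $C\ln n$ weights in the first $L-1$ layers carry $x$ and supply all the monomials with error at most $n^{-3m}$. For a polynomial $P$, let $P^\circ$ be the result of substituting these approximations for its monomials.

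For each atom $(k,Q)\in\mathcal A$ with polynomial $P$, use $2d$ units in layer $L-1$ to compute the $l_1$-distance from $x$ to $Q$. In layer $L$ use the unit
$$
\sigma\big(P^\circ(x)+\lambda-\lambda'\operatorname{dist}_1(x,Q)\big),
$$
and add it to the $k$-th output. This takes $C$ weights per atom. Choose a common $\lambda$ so that all the $P^\circ+\lambda$ are positive on $\cX$. Then choose $\lambda'$ so large that, outside a set of volume $1/n$, every such unit equals $(P^\circ+\lambda)I_Q$.

It remains to compare $P^\circ$ with $P$. For two different polynomials $P_1,P_2$ of the atoms,
$$
|(P_1^\circ-P_2^\circ)-(P_1-P_2)|\le Cn^{-3m}\|P_1-P_2\| .
$$
By (F1), the two differences have the same sign outside a set of volume $Cn^{-3}$, whatever the size of the coefficients. Identical polynomials remain tied. There are at most $n^2$ pairs, so the claim follows. For $m=0$ no approximation is needed.

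\medskip\noindent{\em Step 4. The oracle chain.} Put $t_l=C_1(D+\ln n)2^{-l}$. Call an atom $(k,Q)$ {\em active} at level $l$ if $\sup_Q\pi_k>t_l$, and let $\xi_l$ be the classifier defined by the active atoms. Let $J$ be the first level with $t_J\le\beta$. Since $t_0>1$, we have $t_l>\beta/2$ for all $l\le J$. In particular,
\begin{equation}\label{eq:J}
2^J\le C(D+\ln n)/\beta\le Cn\beta/\ln^4n\le n .
\end{equation}
If $t_l\ge1$, no atom is active, and $\eta_l=\xi_l\equiv1$ is given by the zero network. Otherwise at most $D/t_l$ atoms are active, and $C_1(D/t_l+\ln n)\le2^l$. Step 3 then gives $\eta_l\in\cH_l$ with $\mP_X(\eta_l\ne\xi_l)\le C/n$.

Let $\Delta(x)=\max_k|g_k(x)-\widetilde g_k(x)|$. If $\widetilde g_{k'}(x)\le\widetilde g_k(x)$, then $\pi_k(x)\ge e^{-2\Delta(x)}\pi_{k'}(x)$, and therefore
\begin{equation}\label{eq:compare}
\pi_{k'}(x)\le\pi_k(x)+2\Delta(x).
\end{equation}
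If the atom of the Bayes label at $x$ is inactive at level $J$, all the probabilities at $x$ are at most $t_J$. If it is active, (\ref{eq:compare}) applies with $k'=\eta^*(x)$ and $k=\xi_J(x)$. Thus
$$
R(\eta_J)-R(\eta^*)\le t_J+2\delta+C/n\le C\beta .
$$

Next suppose that $k=\xi_l(x)$ and $k'=\xi_{l-1}(x)$ differ. If no atom at $x$ is active at level $l-1$, then $\pi_k(x),\pi_{k'}(x)\le t_{l-1}$. Otherwise $\widetilde g_{k'}(x)\le\widetilde g_k(x)$, and the atom of $k$ is inactive at level $l-1$, since it would have won there too. So $\pi_k(x)\le t_{l-1}$, and $\pi_{k'}(x)\le t_{l-1}+2\Delta(x)$ by (\ref{eq:compare}). The two losses differ only when $Y\in\{k,k'\}$. Hence
$$
v_l\le4t_l+2\delta+C/n\le Ct_l,\qquad l\le J .
$$
It follows that $v_lw_l\le C(D+\ln n)\ln^2n/n$. Since $J\le\log_2n$, we get $\sum_l\sqrt{v_lw_l}\le C\beta$. Also $\sum_lw_l\le2w_J\le C\beta$ by (\ref{eq:J}). Substituting into (\ref{eq:chain}) and adding $C/n$ for the exceptional event completes the proof. \qed

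\subsection*{Proof of Theorem \ref{th:geometry}}
Let $m=\lfloor s\rfloor$ and $P_k=P_{k,\cX}$. Since $s>d/p$, summing (\ref{eq:child}) over all scales and using (\ref{eq:whitney}) gives $\|g_k-P_k\|_\infty\le C$. Replacing every $g_k$ by $P_k$ changes the probabilities by bounded factors. We may therefore assume that the logits are the polynomials $P_k$, with $\|P_k\|_\infty\le CM$.

\medskip\noindent{\em Proof of (iii).} On a cube of side at most $1/M$ every $P_k$ oscillates by at most $C$, so $\sum_k\sup_Q\pi_k\le C$. Since $\Sigma$ can only increase under refinement, $\Sigma(h)\le C\max(1/h,M)^d$. If $s<1$, the $P_k$ are constants and $\Sigma(h)=h^{-d}$.

\medskip\noindent{\em Proof of (i).} By (iii) we may assume $m\ge1$. Consider first the partition of $\cX$ into the sets $E_k=\{x:\arg\max_{k'}P_{k'}(x)=k\}$. Let $N(h)$ be the number of pairs $(k,Q)$, $Q\in\cD_h$, with $E_k\cap Q\ne\emptyset$. Let $\Phi:\cX\to[0,1]^\nu$ be the vector of all nonconstant monomials of degree at most $m$, and put $\gamma=d+m\nu$. We claim that for some $C_1>1$ and all dyadic $h$ and $\rho$,
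\begin{equation}\label{eq:recursion}
N(\rho h)\le C_1\rho^{-(d-1)}N(h)+C_1\rho^{-\gamma}h^{-d}.
\end{equation}

Fix $Q\in\cD_h$ and rescale it to $\cX$. For each $k$ with $E_k\cap Q\ne\emptyset$, let $H_k$ be the convex hull of $\Phi(E_k\cap Q)$. The logits are affine functions of $\Phi$, and the regions of $\mathbb R^\nu$ in which the different labels win are convex and disjoint. Hence the $H_k$ are disjoint. There are two possibilities for each label.

If $H_k$ has width at least $\rho^m$ in every direction, its volume is at least $c\rho^{m\nu}$ by John's theorem. There are thus at most $C\rho^{-m\nu}$ such labels, and each meets at most $\rho^{-d}$ subcubes of side $\rho$.

Otherwise $E_k\cap Q\subseteq U=\{x:|P(x)|<\rho^m\}$, where $P=u^T\Phi-u_0$ for some unit vector $u$ and real $u_0$. A subcube that meets $U$ either lies in $U$ or meets the zero set of $P^2-\rho^{2m}$. By (F1) and (F2) respectively, there are at most $C\rho^{-(d-1)}$ subcubes of each kind. Summing over the labels and over $Q$ proves (\ref{eq:recursion}).

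Iterating (\ref{eq:recursion}) with a fixed $\rho$ would lose a power of $h$, so we use steps of growing length. Put $z_i=2^{-i(d-1)}N(2^{-i})$. Then $z_0\le K$, and (\ref{eq:recursion}) gives
$$
z_{i'}\le C_1z_i+C_12^{\gamma(i'-i)+i},\qquad i<i' .
$$
Let $h=2^{-r}$. Define $a_0=0$ and $a_{t+1}=\min\{r,\ a_t+1+\lfloor a_t/(2\gamma)\rfloor\}$, and let $T$ be the first index with $a_T=r$. For $1\le t<T$ we have $a_t\ge(1+1/(2\gamma))^{t-1}$, so $T\le C\ln(r+2)$. Moreover,
$$
z_{r-a_t}\le C_1z_{r-a_{t+1}}+C\,2^{r-a_t/2},\qquad t<T .
$$
Therefore
$$
z_r\le C_1^TK+C2^r\sum_{t<T}C_1^t2^{-a_t/2}\le(r+2)^\kappa K+C2^r .
$$
This is the bound (i) with $N(h)$ in place of $\Sigma(h)$. It holds for arbitrary polynomials of degree at most $m$.

Finally, let $G_1,\ldots,G_K$ be independent standard Gumbel variables, and let $E_k^G$ be the partition defined by the polynomials $P_k+G_k$. Then $\pi_k(x)=\Pr(x\in E_k^G)$ for every $x$ (McFadden, 1974). Hence $\sup_Q\pi_k\le\Pr(E_k^G\cap Q\ne\emptyset)$, and $\Sigma(h)$ is at most the expectation of $N(h)$ for this random partition.

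\medskip\noindent{\em Proof of (ii).} Now the $P_k$ are affine, so $\pi_k$ is log-concave and the sets $\{x\in\cX:\pi_k(x)>t\}$ are convex. A convex set $E$ meets at most
$$
h^{-d}\vol\big(E+[-h,h]^d\big)=h^{-d}\sum_{A\subseteq\{1,\ldots,d\}}(2h)^{|A|}\vol_{d-|A|}(E_{A^c})
$$
cubes of $\cD_h$, where $E_{A^c}$ is the projection of $E$ on the coordinates outside $A$. The identity follows by adding the $d$ segments to $E$ one at a time. Integrating over $t\in(0,1)$ and summing over $k$ gives
$$
\Sigma(h)\le2^d\sum_Ah^{-(d-|A|)}\int\sum_{k=1}^K\sup_{x_A}\pi_k(x_A,x_{A^c})\,dx_{A^c}.
$$
It suffices to bound the integrand by $CK_j$, where $j=|A|$. The integrand equals one for $j=0$ and never exceeds $K$. To bound it by $CM^{j/2}$ we adapt the net argument of Dudley (1974) and Bronshtein and Ivanov (1975).

Fix $x_{A^c}$. Let $u_k\in\mathbb R^j$ be the gradient of $P_k$ in $x_A$, and let $y_k\in[0,1]^j$ maximize $\pi_k$. Put $\zeta_k=M^{-1/2}u_k+M^{1/2}y_k$, so that $\|\zeta_k\|_2\le C\sqrt M$. For any two labels,
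$$
\ln\frac{\pi_k(y_k)}{\pi_k(y_{k'})}\le\ln\frac{\pi_k(y_k)}{\pi_k(y_{k'})}+\ln\frac{\pi_{k'}(y_{k'})}{\pi_{k'}(y_k)}=(u_k-u_{k'})^T(y_k-y_{k'})\le\frac14\|\zeta_k-\zeta_{k'}\|_2^2 .
$$
Group the labels according to the unit lattice cube that contains $\zeta_k$. If $k'$ is a member of a group, the sum of $\pi_k(y_k)$ over that group is at most $e^{j/4}\sum_k\pi_k(y_{k'})\le e^{j/4}$. There are at most $CM^{j/2}$ groups. \qed

\subsection*{Proof of Theorem \ref{th:minimax}: the upper bound}
In case (b) we have $K_j=K$ for $j\ge1$, so $\psi_1\ge\ldots\ge\psi_d$ and $\psi=\psi_0+\psi_1$. Thus $\psi$ is within a factor two of $\max_j\psi_j$. Put $\epsilon=\max_j\psi_j$ in cases (b) and (c), and $\epsilon=\psi$ in cases (a) and (d). Then $\epsilon\ge n^{-1/2}$, and we may assume $\epsilon<1$.

Let $h_0$ be the largest dyadic number not exceeding $(\epsilon K^{-1/p})^{1/s}$. There are at most $C\ln n$ dyadic scales above $h_0$. We use adaptive partitions as in Birman and Solomyak (1967). Call a dyadic cube {\em $k$-rough} if its side exceeds $h_0$ and $e_k(Q)>\epsilon$. Starting from $\cX$, split every dyadic cube that contains a $k$-rough cube. Let $\cQ_k$ be the resulting partition, and put $\widetilde g_k=P_{k,Q}$ on $Q\in\cQ_k$.

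Let $\bar g_k=P_{k,Q}$ on $Q\in\cD_{h_0}$. No cube of $\cQ_k$ contains a $k$-rough cube, so (\ref{eq:child}) gives $|\widetilde g_k-\bar g_k|\le C\epsilon\ln n$. By (\ref{eq:whitney}),
$$
\big\|\max_k|g_k-\bar g_k|\big\|_{L_p}\le CK^{1/p}h_0^s\le C\epsilon .
$$
Hence $\delta\le C\epsilon\ln n$. It remains to bound $D$. For $p<\infty$, (\ref{eq:whitney}) shows that there are at most $Ch^{sp-d}\epsilon^{-p}$ $k$-rough cubes of side $h$.

\medskip\noindent{\em Case (a).} Since $sp<d$, the number of rough cubes over all labels and scales is at most $CKh_0^{sp-d}\epsilon^{-p}\le Ch_0^{-d}$. Each has at most $C\ln n$ ancestors. Here $n\epsilon^2=K^{d/(sp)}\epsilon^{-d/s}$, which is at least $K$ and at least $ch_0^{-d}$. Therefore
$$
D\le\sum_k|\cQ_k|\le K+Ch_0^{-d}\ln n\le Cn\epsilon^2\ln n .
$$

\medskip\noindent{\em Cases (b)--(d).} Let $A_j=K_j$ in cases (b) and (c), and $A_j=1$ in case (d). By Theorem \ref{th:geometry},
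$$
\Sigma(h)\le C\Lambda\sum_{j=0}^dA_jh^{-(d-j)},\qquad h\ge h_0,
$$
where $\Lambda=1$ in case (c) and $\Lambda$ is a fixed power of $1+\ln n$ otherwise. By the choice of $\epsilon$,
\begin{equation}\label{eq:balance}
A_j^{1-\tau_j/p}A_d^{\tau_j/p}\epsilon^{-\tau_j}\le n\epsilon^2,\qquad j=0,\ldots,d .
\end{equation}
In particular, $\Sigma(1)\le C\Lambda A_d\le C\Lambda n\epsilon^2$. Let $D_h$ be the sum of $\sup_Q\pi_k$ over all $k$ and all cubes $Q\in\cD_h$ that were split for the label $k$. Then $D\le\Sigma(1)+2^d\sum_{h>h_0}D_h$.

Let $p<\infty$. A split cube of side $h$ contains a rough cube of side at most $h$. Since $sp>d$, each label has at most $Ch^{sp-d}\epsilon^{-p}$ split cubes of side $h$. Thus
$$
D_h\le\min\left\{\Sigma(h),\ C\Sigma(1)h^{sp-d}\epsilon^{-p}\right\}\le C\Lambda\sum_{j=0}^d\min\left\{A_jh^{-(d-j)},\ A_dh^{sp-d}\epsilon^{-p}\right\}.
$$
Bound the $j$-th minimum by the geometric mean with weights $1-\tau_j/p$ and $\tau_j/p$. The powers of $h$ cancel, and (\ref{eq:balance}) gives $D_h\le C\Lambda n\epsilon^2$.

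For $p=\infty$, a cube of side $h$ is split only if $h\ge c\epsilon^{1/s}$. The same bound then follows from $D_h\le\Sigma(h)$ and (\ref{eq:balance}).

In all cases $D+\ln n\le C\Lambda n\epsilon^2\ln n$, with $\Lambda=1$ in cases (a) and (c). Theorem \ref{th:oracle} gives $\cE(\widehat\eta,\eta^*)\le C\sqrt\Lambda\,\epsilon\ln^{5/2}n$, which is (\ref{eq:upper}). \qed

\subsection*{Proof of Theorem \ref{th:minimax}: the lower bound}
Let $\mP_X$ be uniform, and denote the left-hand side of (\ref{eq:lower}) by $\cE^*$. Fix a $C^\infty$ function $0\le\phi\le1$ that is supported in $(-1/2,1/2)^d$ and equals one on $[-1/4,1/4]^d$. A {\em bump of width $h$} is a function $\phi((x-y)/h)$. If $f$ is a signed sum of $\mu$ such bumps with disjoint supports, then $\omega_r(f,t)_p\le C\min(1,t/h)^r(\mu h^d)^{1/p}$. Hence
\begin{equation}\label{eq:bumps}
|f|_{B^s_{p,q}}\le Ch^{-s}(\mu h^d)^{1/p}.
\end{equation}
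Adding $\theta\in[-1,1]$ to the $k$-th logit changes $\pi$ into a vector $\pi'$ with
\begin{equation}\label{eq:kl}
KL(\pi,\pi')=\ln\big(1+\pi_k(e^\theta-1)\big)-\pi_k\theta\le\pi_k\theta^2 .
\end{equation}
We use the following form of Assouad's lemma, in which bumps belonging to different labels may overlap.

\begin{lemma}\label{lem:assouad}
Let $u_1,\ldots,u_K$ be logits with probabilities $\pi^0_k$, and let $0<a\le1/8$ and $c_0>0$. For each $t$ in a finite set, suppose we are given two labels $k_t,k_t'$, a bump $\phi_t$ and a set $V_t\subseteq\cX$ such that:
\begin{enumerate}
\item no $k'_t$ equals any $k_{t'}$, and bumps with the same label $k_t$ have disjoint supports;
\item the $V_t$ are disjoint and have total volume at least $c_0$;
\item on $V_t$ we have $\phi_t=1$, $\pi^0_{k_t}\ge c_0$, and $u_{k_t}=u_{k_t'}\ge u_k+1/4$ for all other $k$;
\item $na^2\int_{\{\phi_t>0\}}\pi^0_{k_t}(x)\,dx\le1$.
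\end{enumerate}
Then the minimax excess risk over the logits $u_k+a\sum_{t:k_t=k}\varepsilon_t\phi_t$, $\varepsilon_t=\pm1$, is at least $ca$, where $c>0$ depends only on $c_0$.
\end{lemma}

\begin{proof}
Each logit is perturbed by at most $a$, so each probability changes by a factor between $e^{-2a}$ and $e^{2a}$. On $V_t$ the Bayes label is $k_t$ if $\varepsilon_t=1$ and $k_t'$ otherwise. Every other logit is smaller by at least $a$, so a wrong label at a point of $V_t$ costs at least $ca$.

By (\ref{eq:kl}) and condition 4, flipping $\varepsilon_t$ changes the law of the sample by at most $4e^{1/4}<6$ in Kullback--Leibler divergence. The two error probabilities of any test between these laws sum to at least $e^{-6}/2$ (Tsybakov, 2009, Lemma 2.6). Thus, under uniformly random signs, any classifier misses the Bayes label at each $x\in V_t$ with probability at least $e^{-6}/4$. Integrate over $\bigcup_tV_t$.
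\end{proof}

\noindent{\em Cases (b)--(d).} Let $N_1,\ldots,N_d\ge1$ be powers of two, and put $N=\prod_iN_i$. Assume that
\begin{equation}\label{eq:admissible}
2N\le K,\qquad\sum_{i:N_i>1}N_i^2\le M/2,
\end{equation}
and that either $s\ge1$ or $N=1$. Divide $\cX$ into $N$ cells with sides $1/N_i$. To the cell with center $z$ assign a pair of labels with the common logit
$$
u_z(x)=-\sum_{i=1}^dN_i^2(x_i-z_i)^2 .
$$
Only the first label of each pair will be perturbed. Let $K$ be the second label of some cell $z_0$, and give all unassigned labels the logit $u_{z_0}-\ln K$.

Subtracting $u_{z_0}$ from all logits leaves the probabilities unchanged and makes the $K$-th logit zero. It also makes all logits affine, and constant if $N=1$, so their seminorms vanish. By (\ref{eq:admissible}) they are then bounded by $\max(M/2,\ln K)\le M-1/8$.

The sum $\sum_ke^{u_k(x)}$ lies between two positive constants depending only on $d$. Hence both labels of the cell $z$ have probability at least $c$ on that cell, and at most $Ce^{u_z(x)}$ everywhere. On the {\em core} of the cell, where $N_i|x_i-z_i|\le3/8$ for all $i$, their logit exceeds all the others by at least $1/4$.

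For a dyadic $h$, subdivide the cells into boxes with sides $\min(h,1/N_i)$. The total number of boxes is
$$
T=T(h)=\prod_{i=1}^d\max(N_i,1/h).
$$
For a box $t$, let $k_t,k_t'$ be the labels of its cell, $\phi_t$ the bump of width $h$ with the same center, and $V_t$ the concentric box with halved sides. Keep only the boxes for which $V_t$ lies in the core of the cell. They form a fraction at least $2^{-d}$ of all boxes. The centers of two boxes of the same cell differ by at least $h$ in some coordinate, so their bumps have disjoint supports. Thus conditions 1--3 of Lemma \ref{lem:assouad} hold. The Gaussian decay of $e^{u_z}$ gives
$$
\int_{\{\phi_t>0\}}\pi^0_{k_t}\le C\prod_i\min(h,1/N_i)=C/T .
$$
Each label has at most $T/N$ bumps. By (\ref{eq:bumps}) and Lemma \ref{lem:assouad},
\begin{equation}\label{eq:boxes}
\cE^*\ge c\min\left\{1,\ h^{s-d/p}(N/T)^{1/p},\ \sqrt{T/n}\right\}.
\end{equation}
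Taking $N=1$ and $h$ of order $n^{-1/(2s+d)}$ gives $\cE^*\ge cn^{-s/(2s+d)}$ for all $s,p,q$. This proves case (d).

Now let $s>d/p$ and $s\ge1$, and fix $j\in\{0,\ldots,d\}$. Put $R_i=K_j^{1/j}$ for $i\le j$ and $R_i=(K_d/K_j)^{1/(d-j)}$ for $i>j$. Then $1\le R_i\le\sqrt M$ and $\prod_iR_i=K_d\le K$. Let $N_i$ be the largest power of two not exceeding $\max\{1,R_i/(2d)\}$. Then (\ref{eq:admissible}) holds, $N\ge cK_d$, and $T(h)\ge cK_jh^{-(d-j)}$.

If $j=d$, take $h=1$. Then $T=N$, and (\ref{eq:boxes}) gives $\cE^*\ge c\psi_d$. If $j<d$, take the largest dyadic $h$ with $T(h)\ge n\psi_j^2$. The first and third entries in (\ref{eq:boxes}) are then at least $\psi_j$. If $h=1$, the second entry equals one. Otherwise $T(h)\le2^dT(2h)<2^dn\psi_j^2$, so $h^{d-j}\ge cK_j/(n\psi_j^2)$. Since $(s-d/p)/(d-j)=1/\tau_j-1/p>0$,
$$
h^{s-d/p}(N/T)^{1/p}\ge c\left(\frac{K_j}{n\psi_j^2}\right)^{\frac1{\tau_j}-\frac1p}\left(\frac{K_d}{n\psi_j^2}\right)^{\frac1p}=c\,\psi_j,
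$$
where the last equality is the definition (\ref{eq:psij}). Hence $\cE^*\ge c\max_j\psi_j$, which proves cases (b) and (c).

\medskip\noindent{\em Case (a).} For bounded $K$ the bound $cn^{-s/(2s+d)}$ suffices, so let $K$ be large. Let $N$ be the largest power of two with $2N\le K-1$. Let $H$ be the smallest dyadic number with $H^sN^{1/p}\ge C_2\ln K$, where $C_2$ is a large constant. Since $d/(sp)>1$, for large $K$ such an $H$ exists and satisfies $H^{-d}\ge N$.

Distribute the cubes of $\cD_H$ equally among $N$ pairs of labels from $\{1,\ldots,K-1\}$. The common logit of a pair is $\ln K$ times the sum of the bumps of width $H$ centered in its cubes. All other logits are zero. By (\ref{eq:bumps}) the seminorms are at most $1/2$ if $C_2$ is large. On the middle half of each cube (the concentric cube of side $H/2$), the two labels that own it have logit $\ln K$ and probability at least $1/3$, and all other logits vanish.

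Let $h$ be the largest dyadic number not exceeding $\frac14(\psi K^{-1/p})^{1/s}$, so that $h\le H/4$. Let $t$ range over the cubes of $\cD_h$ contained in these middle halves. Take for $k_t,k_t'$ the pair that owns $t$, for $\phi_t$ the bump of width $h$ centered in $t$, and for $V_t$ the middle half of $t$. Conditions 1--3 of Lemma \ref{lem:assouad} hold.

By (\ref{eq:bumps}), the perturbation of each logit has seminorm at most $Cah^{-s}N^{-1/p}\le Ca/\psi$. Since $\psi^{2+d/s}\le K^{d/(sp)}/n$, we also have $na^2h^d\le a^2/\psi^2$. For $a=c\psi$ with a small $c$, the perturbed logits therefore belong to $\cG(K,1+\ln K)$ and condition 4 holds. Lemma \ref{lem:assouad} gives $\cE^*\ge c\psi$. \qed

\subsection*{Proof of Proposition \ref{prop:kl}}
Take a dyadic $h$ of order $(K/n)^{1/(2s+d)}$ and $a=ch^s$. For $k<K$ put $g_k=a\sum_{Q\in\cD_h}\varepsilon_{kQ}\phi_Q$, where $\phi_Q$ is the bump of width $h$ centered in $Q$ and $\varepsilon_{kQ}=\pm1$. By (\ref{eq:bumps}), $g\in\cG(K,1)$ for small $c$. All the $\pi_k$ are of order $1/K$ and bounded away from one.

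By (\ref{eq:kl}), flipping $\varepsilon_{kQ}$ changes the law of the sample by at most $Cna^2h^d/K\le C$ in Kullback--Leibler divergence. On the middle half of $Q$ it multiplies the odds of the label $k$ by $e^{\pm2a}$, and so changes $\sqrt{\pi_k}$ by at least $ca/\sqrt K$. Under uniformly random signs, the testing bound used in Lemma \ref{lem:assouad} then gives
$$
\mE\left(\sqrt{\widetilde\pi_k(x)}-\sqrt{\pi_k(x)}\right)^2\ge ca^2/K
$$
at all such $x$. Sum over $k<K$, integrate over $x$, and use $KL(\pi,\widetilde\pi)\ge\sum_k(\sqrt{\pi_k}-\sqrt{\widetilde\pi_k})^2$. This gives the lower bound $ca^2$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Abramovich, F. (2023). Statistical learning by sparse deep neural networks. arXiv preprint.
\item Abramovich, F., Grinshtein, V. and Levy, T. (2021). Multiclass classification by sparse multinomial logistic regression. {\em IEEE Trans. Inform. Theory} {\bf 67}.
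\item Audibert, J.-Y. and Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. {\em J. Mach. Learn. Res.} {\bf 8}.
\item Bartlett, P.L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. {\em J. Mach. Learn. Res.} {\bf 20}.
\item Birman, M.S. and Solomyak, M.Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. {\em Math. USSR-Sb.} {\bf 2}.
\item Bos, T. and Schmidt-Hieber, J. (2022). Convergence rates of deep ReLU networks for multiclass classification. {\em Electron. J. Statist.} {\bf 16}.
\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. {\em ESAIM Probab. Statist.} {\bf 9}.
\item Bronshtein, E.M. and Ivanov, L.D. (1975). The approximation of convex sets by polyhedra. {\em Siberian Math. J.} {\bf 16}.
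\item Brudnyi, Yu.A. and Ganzburg, M.I. (1973). On an extremal problem for polynomials in $n$ variables. {\em Math. USSR-Izv.} {\bf 7}.
\item Daniely, A., Sabato, S. and Shalev-Shwartz, S. (2012). Multiclass learning approaches: a theoretical comparison with implications. {\em Adv. Neural Inf. Process. Syst.} {\bf 25}.
\item DeVore, R.A. and Sharpley, R.C. (1993). Besov spaces on domains in $\mathbb R^d$. {\em Trans. Amer. Math. Soc.} {\bf 335}.
\item Dudley, R.M. (1974). Metric entropy of some classes of sets with differentiable boundaries. {\em J. Approx. Theory} {\bf 10}.
\item Lu, J., Shen, Z., Yang, H. and Zhang, S. (2021). Deep network approximation for smooth functions. {\em SIAM J. Math. Anal.} {\bf 53}.
\item McFadden, D. (1974). Conditional logit analysis of qualitative choice behavior. In {\em Frontiers in Econometrics}. Academic Press.
\item Puchkin, N. and Spokoiny, V. (2020). An adaptive multiclass nearest neighbor classifier. {\em ESAIM Probab. Statist.} {\bf 24}.
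\item Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. {\em Ann. Statist.} {\bf 48}.
\item Scott, C. and Nowak, R.D. (2006). Minimax-optimal classification with dyadic decision trees. {\em IEEE Trans. Inform. Theory} {\bf 52}.
\item Shtarkov, Yu.M. (1987). Universal sequential coding of single messages. {\em Probl. Inf. Transm.} {\bf 23}.
\item Suzuki, T. (2019). Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: optimal rate and curse of dimensionality. {\em Int. Conf. Learn. Represent.}
\item Tsybakov, A.B. (2009). {\em Introduction to Nonparametric Estimation}. Springer.
\item Warren, H.E. (1968). Lower bounds for approximation by nonlinear manifolds. {\em Trans. Amer. Math. Soc.} {\bf 133}.
\item Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. {\em Pacific J. Math.} {\bf 159}.
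\item Yang, Y. (1999). Minimax nonparametric classification. Part I: rates of convergence. {\em IEEE Trans. Inform. Theory} {\bf 45}.
\item Yara, A. and Terada, Y. (2024). Nonparametric logistic regression with deep learning. arXiv:2401.12482.
\end{list}

\end{document}
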